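\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{{\rm d}}

\title[The shape of finite-horizon stopping boundaries]{The shape of finite-horizon optimal stopping boundaries under two-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon optimal stopping of a one-dimensional Feller process with jumps in both directions, with generator $\LL$, discount rate $q$ and a non-negative reward $g$ vanishing at infinity. The stopping regions of all horizons are the upper level sets of one function, the barrier. Jumps can open new gaps in the stopping region as the horizon grows, and for a smooth reward the barrier can oscillate infinitely often. We prove that it is piecewise monotone on every bounded interval when $(q-\LL)g$ is real analytic, under either of two conditions on the jump density. The first asks that, up to an analytic weight, the density be a mixture of exponentials on each side of the landing point. It covers L\'evy processes with completely monotone jumps and Merton's model. The second bounds the derivatives of the density by the density itself and involves no monotonicity. Under the first condition the boundary curves are continuous in time, and a differential inequality of order $2k$ limits their number to $2k$, counted over all horizons together. For L\'evy processes with completely monotone jumps, this bound holds whenever the reward is a positive combination of $k$ Gaussian peaks of equal width. It determines the shape of the stopping region in a problem that Egami and Koike treated numerically.
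\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Finite horizon; Free boundary; Two-sided jumps; Exponential convexity; Divided differences.}

\section{Introduction}

\subsection{Problem setting and goal}
Let $X$ be a conservative Feller process on $\R$ with its usual filtration, and let $\E_x$ denote expectation when $X_0=x$. We assume that the domain of the generator contains $\mathcal C_c^2(\R)$, where it acts by
\begin{equation}\label{eq:L}
\LL u(x)=\frac{\sigma^2(x)}2u''(x)+\mu(x)u'(x)+\int\big(u(y)-u(x)-(y-x)u'(x)\ind_{\{|y-x|\le1\}}\big)n(x,y)\,\diff y .
\end{equation}
Here $n\ge0$ is the jump density, and $\sigma$, $\mu$ and $\int(1\wedge|y-x|^2)n(x,y)\,\diff y$ are locally bounded in $x$. Formula \eqref{eq:L} also defines $\LL u(x)$ for any bounded Borel function $u$ that is $\mathcal C^2$ near $x$.

Fix a discount rate $q\ge0$ and a non-negative reward $g\in\mathcal C_0(\R)$. For a horizon $T\in[0,\infty]$, the value function and the stopping region are
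\[
v_T(x)=\sup_{\tau\le T}\E_x\big[e^{-q\tau}g(X_\tau);\ \tau<\infty\big],\qquad \Gamma_T=\{x: v_T(x)=g(x)\},
\]
where $\tau$ ranges over stopping times. The sets $\Gamma_T$ shrink as $T$ grows. They are all encoded by the \emph{barrier}
\[
\beta(x)=\sup\{T: x\in\Gamma_T\}\in[0,\infty],
\]
since $\Gamma_T=\{\beta\ge T\}$. In a finite-horizon problem one stops as soon as the remaining time is at most $\beta(X_t)$. Throughout the paper, $I$ is an open interval on which $g$ is $\mathcal C^2$, and
\[
f=(q-\LL)g\quad\text{on } I.
\]

On an interval where $\beta$ is monotone, the stopping region lies on one side of a monotone curve $x=b(T)$, which we call a \emph{branch}. Free-boundary methods start from a finite list of such curves. Our goal is to prove from the data that the list is finite, and to bound its length.

\subsection{Motivation and contributions}
For perpetual problems, constructive solutions are available for diffusions \cite{DK} and for spectrally negative L\'evy processes \cite{EK1}. With jumps in both directions, the known solutions mostly have one threshold (e.g.\ \cite{LY}) or two (e.g.\ \cite{CS,MO}). For a finite horizon the model case is the American put, where convexity and monotonicity of the payoff lead to a single branch \cite{Pham,LM}.

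Egami and Koike \cite{EK2} recently gave an algorithm that approximates the stopping region from inside without guessing its shape. They apply it to a Kou process with a reward made of two Gaussian peaks, and their computation shows two components. They also point out that prior knowledge of the shape leads to better algorithms. An inner approximation, however, cannot exclude further narrow components or gaps.

The difficulty comes from the jumps. For a diffusion, every bounded gap of $\Gamma_T$ meets the fixed set $\{f<0\}$, so the sign changes of $f$ control the whole picture. With jumps, a gap can open at a positive horizon inside $\{f>0\}$, because of gains available far away. A similar effect is known for nonlocal Stefan problems \cite{BCQ}. Components may therefore split and disappear repeatedly as $T$ grows. Even a bound on the number of components of $\Gamma_T$ that is uniform in $T$ would not bound the number of branches.

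We control all horizons at once, and obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for some positive weight $h$, the function $x\mapsto h(x)n(x,y)$ is a mixture of exponentials on each side of $y$. If $R(\partial)^2(hf)\le0$ on $I$ for a real-rooted polynomial $R$ of degree $k\ge 1$, then there are at most $2k$ branches in $I$ (Theorem \ref{thm:main}).
\item For a L\'evy process with completely monotone jumps, this applies to every positive combination of $k$ Gaussian peaks of equal width (Corollary \ref{cor:gauss}).
\item If the condition on $n$ in (i) holds on $\R$ and $hf$ is real analytic on $\R$, then every bounded interval carries finitely many branches, and they are continuous (Theorem \ref{thm:ec}).
\item For analytic $f$, local finiteness also holds if $|\partial_x^jn|\le C^jj!\,n$ for all $j\geq1$ (Theorem \ref{thm:la}). Such a density need not be monotone or convex.
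\end{enumerate}
In (i), (iii) and (iv) the process need not be a L\'evy process, and $\sigma$ may vanish. Proposition \ref{prop:sharp} shows that smoothness of $g$ is not enough in (iii) and (iv).

The closest finiteness results that we know of are stationary and concern special operators. They are the theorem of Deift, Kriecherbauer and McLaughlin \cite{DKM} on logarithmic equilibrium measures in analytic fields, and the work of Focardi and Spadaro \cite{FS} on the fractional Laplacian with an analytic obstacle. The parabolic theory in \cite{BFR} describes the free boundary locally, near regular points. Convexity of swept-out densities is a familiar tool for showing that an equilibrium measure lives on one interval (see \cite{BDT}), and our proof of (i) can be read as a higher-order, time-dependent form of that idea. Its main step is to collect pointwise inequalities from different horizons and to combine them in one divided difference.

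Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} proves (i) and (ii), and Section \ref{sec:general} proves (iii) and (iv). Section \ref{sec:ex} contains examples, starting with the one from \cite{EK2}.

\section{Preliminaries}\label{sec:prelim}
We write $\partial=\diff/\diff x$ and
\[
w_T=v_T-g\ge0,\qquad Nu(x)=\int u(y)n(x,y)\,\diff y\quad(u\ge0).
\]
The following facts are standard; see \cite[Chapter I]{PS} for the general theory.
\begin{enumerate}[label=(V\arabic*)]
\item The map $T\mapsto v_T$ is non-decreasing, and it is continuous from $[0,\infty)$ to $\mathcal C_0(\R)$ with the uniform norm. Moreover, $v_0=g$, and $v_T\uparrow v_\infty$ pointwise as $T\to\infty$.
\item For $T<\infty$, the process $e^{-qt}v_{T-t}(X_t)$, $0\le t\le T$, is a right-continuous supermartingale.
\end{enumerate}
For the continuity in (V1), approximate $g$ uniformly by functions in $\mathcal C_c^2$. For such a reward, moving a stopping time by at most $\delta$ changes the expected payoff by $O(\delta)$, uniformly in $x$. By (V1), $\Gamma_T=\{\beta\ge T\}$ is closed for each $T\in[0,\infty]$, so $\beta$ is upper semi-continuous.

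Let $\rho$ be the exit time from a bounded interval $(a,b)\ni x$, and let $\tau\le\rho$ be a bounded stopping time. Let $u$ and $\psi\ge0$ be bounded Borel functions such that $u$ is $\mathcal C^2$ near $[a,b]$ and $\psi=0$ on $[a,b]$. Dynkin's formula and the compensation formula for jumps (see \cite[Chapter 2]{BSW}) give
\begin{equation}\label{eq:dynkin}
\E_x\big[e^{-q\tau}(u+\psi)(X_\tau)\big]=u(x)+\E_x\int_0^\tau e^{-qt}\big((\LL-q)u+N\psi\big)(X_t)\,\diff t .
\end{equation}
The function $f$ is continuous on $I$, because $g$ is a uniform limit of $\mathcal C_c^2$ functions that agree with it near any given point of $I$. If $I=\R$ and $f\ge0$, then \eqref{eq:dynkin} on increasing intervals gives $v_T=g$ for all $T$, so $\beta\equiv\infty$.

A function on an open interval is \emph{exponentially convex} if it equals $\int_\R e^{\theta x}m(\diff\theta)$ there for some positive measure $m$. This class is closed under products. We use three classical facts \cite[Chapters II, III and VI]{Widder}.
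\begin{enumerate}[label=(E\arabic*)]
\item A continuous $u$ is exponentially convex if and only if all matrices $\big(u(\frac{x_i+x_j}2)\big)$ are positive semi-definite. Hence a finite-valued positive mixture of such functions is again one.
\item If $u$ is real analytic on $\R$ and exponentially convex on some interval, then it is exponentially convex on $\R$. Indeed, the Laplace transform of a positive measure is singular at each finite end of its interval of convergence.
\item If $u$ is analytic near $x_0$ and $P(\partial)^2u(x_0)\ge0$ for every real polynomial $P$, then $u$ is exponentially convex near $x_0$. Indeed, by Hamburger's theorem the numbers $u^{(j)}(x_0)$ are the moments of a positive measure, and one sums the Taylor series.
\end{enumerate}

We measure the oscillation of the barrier as follows.

\begin{definition}
A \emph{valley} is an interval $[a,b]$ such that $\beta(x)<\beta(a)\wedge\beta(b)$ for some $x\in(a,b)$. Its \emph{level} is $\beta(a)\wedge\beta(b)\in(0,\infty]$. For an interval $J$, let $\V(J)$ be the supremum of the number of non-overlapping valleys in $J$, where non-overlapping means having disjoint interiors. A \emph{plateau} is a non-empty open interval on which $\beta$ is a finite positive constant.
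\end{definition}

\begin{lemma}\label{lem:shape}
Let $J$ be an open interval with $\V(J)=m<\infty$. Then $\Gamma_T\cap J$ has at most $m+1$ components for every $T$. Moreover, at most $2m+1$ points cut $J$ into open intervals on which $\beta$ is monotone, so there are at most $2m+2$ branches. If $J$ contains no plateau, the branches are continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
Points chosen from $m+2$ components would bound $m+1$ non-overlapping valleys, which proves the first claim.

We prove the second by induction. If $m=0$, then $\beta$ is quasi-concave on $J$, so it is first non-decreasing and then non-increasing. If $m\ge1$, let $p$ be the infimum of the right endpoints of the valleys in $J$. The part of $J$ strictly to the left of $p$ contains no valley. Any finite non-overlapping family of valleys strictly to the right of $p$ can be enlarged by a valley that ends near $p$. Hence $\V\le m-1$ on that part, and $1+1+(2m-1)$ points suffice.

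Finally, suppose that $\beta$ is non-decreasing on $(p,p')$. The corresponding branch is
\[
b(T)=\inf\{x\in(p,p'):\beta(x)\ge T\}\wedge p'\in[p,p'],
\]
and a point $x\in(p,p')$ lies in $\Gamma_T$ if and only if $x\ge b(T)$. If $b(T-)<b(T+)$, then $\beta=T$ between these two numbers, so there is a plateau. The non-increasing case is symmetric.
\end{proof}

\section{Main Result}\label{sec:main}
Section \ref{sec:count} bounds the number of valleys by means of a differential inequality. Section \ref{sec:gauss} verifies the inequality for Gaussian peaks.

\subsection{Counting the valleys of the barrier}\label{sec:count}

\begin{definition}\label{def:ec}
Let $h$ be positive and continuous on $I$. The jumps are \emph{exponentially convex on $I$ with weight $h$} if, for every $y\in\R$, the function $x\mapsto h(x)n(x,y)$ is exponentially convex on each component of $I\setminus\{y\}$.
\end{definition}

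\begin{remark}\label{rem:ec}
\begin{enumerate}
\item Let $n(x,y)=\nu(y-x)$, where $\nu(z)$ and $\nu(-z)$ are completely monotone in $z>0$. We then speak of \emph{completely monotone jumps} \cite{Rogers}. By Bernstein's theorem, any positive exponentially convex $h$ is a weight, for instance $1$ or $e^{x^2/2s^2}$. The Kou, hyperexponential, stable, variance gamma and CGMY processes are of this type.
\item Gaussian jump sizes with standard deviation $s_0$, as in Merton's model, admit the weight $e^{x^2/2s^2}$ for every $0<s\le s_0$.
\item A positive continuous factor $\lambda(x)$ in the jump intensity is absorbed by dividing $h$ by $\lambda$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:main}
Assume that the jumps are exponentially convex on $I$ with weight $h$. Let $R$ be a real polynomial of degree $k\ge1$ with only real roots. If $hf\in\mathcal C^{2k}(I)$ and
\begin{equation}\label{eq:rule}
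R(\partial)^2(hf)\le0\quad\text{on }I,
\end{equation}
then $\V(I)\le k-1$. In particular, there are at most $2k$ branches in $I$.
\end{theorem}

Condition \eqref{eq:rule} involves only the data, and only on $I$. The stopping region outside $I$ may be arbitrarily complicated. The proof rests on four lemmas, the first three of which do not use Definition \ref{def:ec}.

\begin{lemma}\label{lem:comp}
Let $T<\infty$ and $[a,b]\subset I$. Let $\psi\ge0$ be bounded, Borel and zero on $[a,b]$, and let $\chi\ge0$ be bounded and $\mathcal C^2$. Suppose that $w_T\le\psi+\chi$ outside $(a,b)$ and that $f+(q-\LL)\chi\ge N\psi$ on $(a,b)$. Then $w_T\le\chi$ on $(a,b)$.
\end{lemma}

\begin{proof}
Let $x\in(a,b)$, let $\rho$ be the exit time from $(a,b)$, and let $\tau\le T$. We apply (V2) on $\{\rho\le\tau\}$, and use $v_{T-\rho}\le v_T\le g+\chi+\psi$ at $X_\rho$. This gives
\[
\E_x\big[e^{-q\tau}g(X_\tau)\big]\le\E_x\big[e^{-q(\tau\wedge\rho)}(g+\chi+\psi)(X_{\tau\wedge\rho})\big].
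\]
By \eqref{eq:dynkin}, the right-hand side is at most $g(x)+\chi(x)$.
\end{proof}

\begin{lemma}\label{lem:point}
\begin{enumerate}[label=(\roman*)]
\item If $S\in(0,\infty]$ and $y\in\Gamma_S\cap I$, then $f(y)\ge Nw_S(y)$.
\item Let $S\in[0,\infty]$, and let $a<b$ be points of $\Gamma_S\cap I$ with $[a,b]\not\subset\Gamma_S$. Then
\[
f(z)<N\big(w_S\ind_{[a,b]^c}\big)(z)\quad\text{for some }z\in(a,b).
\]
\item Let $S\in[0,\infty)$. If $w_S=0$ and $f-Nw_S\ge c>0$ near a point $x\in I$, then $\beta(x)>S$.
\end{enumerate}
In particular, $\beta=0$ on $\{f<0\}$ and $\beta>0$ on $\{f>0\}$.
\end{lemma}

\begin{proof}
(i) Take $T<S$ and $\varphi\in\mathcal C_c^2(\R\setminus\{y\})$ with $0\le\varphi\le w_T$. Let $\rho$ be the exit time from a small interval around $y$. For small $t>0$, (V2) gives
\[
g(y)=v_{T+t}(y)\ge\E_y\big[e^{-q(t\wedge\rho)}(g+\varphi)(X_{t\wedge\rho})\big].
\]
Apply \eqref{eq:dynkin}, divide by $t$ and let $t\downarrow0$. We obtain $f(y)\ge\LL\varphi(y)=N\varphi(y)$. Now let $\varphi\uparrow w_T$ and then $T\uparrow S$.

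(ii) Choose $x\in(a,b)$ and a finite $T$ with $\beta(x)<T\le S$. If the claim fails, Lemma \ref{lem:comp} applies with $\psi=w_S\ind_{[a,b]^c}$ and $\chi=0$. It gives $w_T(x)=0$, a contradiction.

(iii) Let the assumptions hold on $[a,b]\subset I$ with $a<x<b$. Take a smooth $\chi_0\ge0$ with $\chi_0(x)=0$ and $\chi_0=1$ outside $(a,b)$. Choose $\varepsilon>0$ with $\varepsilon|(q-\LL)\chi_0|\le c$ on $(a,b)$. By (V1), there is a finite $T>S$ with $w_T\le w_S+\varepsilon$. Lemma \ref{lem:comp} with $\psi=w_S$ and $\chi=\varepsilon\chi_0$ gives $w_T(x)=0$.

The last statement follows from (i), and from (iii) with $S=0$.
\end{proof}

The next lemma turns valleys of different levels into one alternating system of inequalities.

\begin{lemma}\label{lem:nodes}
Let $[a_1,b_1],\dots,[a_k,b_k]$ be non-overlapping valleys in $I$, listed from left to right, with levels $S_1,\dots,S_k$. There are points $z_0<\dots<z_{2k}$ in $[a_1,b_k]$ and bounded Borel functions $W_0,\dots,W_{2k}\ge0$ such that
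\begin{gather}
f(z_i)\ge NW_i(z_i)\ \text{ for even }i,\qquad f(z_i)<NW_i(z_i)<\infty\ \text{ for odd }i,\label{eq:alt}\\
W_i\le W_{i-1}\wedge W_{i+1}\quad\text{and}\quad W_i=0\text{ on }[z_{i-1},z_{i+1}]\qquad\text{for odd }i.\label{eq:nest}
\end{gather}
Moreover, $W_0=w_{S_1}$ and $W_1=w_{S_1}\ind_{[z_0,z_2]^c}$.
\end{lemma}

\begin{proof}
Put $S_0=S_1$, $S_{k+1}=S_k$, $z_0=a_1$ and $z_{2k}=b_k$. For $0<j<k$, let $z_{2j}=b_j$ if $S_j\ge S_{j+1}$, and let $z_{2j}=a_{j+1}$ otherwise. Then $z_{2j}\in\Gamma_{S_j\vee S_{j+1}}$ for $0\le j\le k$. Define
\[
W_{2j}=w_{S_j\vee S_{j+1}},\qquad W_{2j-1}=w_{S_j}\ind_{[z_{2j-2},z_{2j}]^c}.
\]
Property \eqref{eq:nest} holds because $w_T$ increases with $T$. Lemma \ref{lem:point}(i) gives \eqref{eq:alt} for even $i$. The interval $[z_{2j-2},z_{2j}]$ has both ends in $\Gamma_{S_j}$ and contains $[a_j,b_j]\not\subset\Gamma_{S_j}$. Hence Lemma \ref{lem:point}(ii) provides $z_{2j-1}$. The integral $NW_{2j-1}(z_{2j-1})$ is finite because $W_{2j-1}$ is bounded and vanishes near $z_{2j-1}$.
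\end{proof}

We shall add the inequalities \eqref{eq:alt} with the weights of a generalized divided difference. Given real numbers $\theta_1\le\dots\le\theta_d$ and nodes $z_0<\dots<z_d$, there are $c_0,\dots,c_d>0$ such that every $u\in\mathcal C^d$ satisfies
\begin{equation}\label{eq:polya}
\Lambda u:=\sum_{i=0}^d(-1)^ic_iu(z_i)=\Big(\prod_{j=1}^d(\theta_j-\partial)\Big)u(\xi)\quad\text{for some }\xi\in[z_0,z_d].
\end{equation}
This is P\'olya's mean value theorem \cite{Polya}; Appendix \ref{app} recalls the proof. The alternation of partial sums used below is of the kind found by Gantmacher and Krein for totally non-negative matrices, and extended in \cite{FV}. We give a direct proof of the version that we need.

\begin{lemma}\label{lem:runs}
Let $R$ be a real-rooted polynomial of degree $k$. Let $d=2k$, and let $\theta_1,\dots,\theta_d$ be the roots of $R^2$. For all even $j,l$ with $0\le j\le l\le d$ and all $\theta\in\R$,
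\begin{equation}\label{eq:runs}
\sum_{i=j}^l(-1)^ic_ie^{\theta z_i}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $A_j=\sum_{i\le j}(-1)^ic_ie^{\theta z_i}$ and $B_j=\sum_{i\ge j}(-1)^ic_ie^{\theta z_i}$, with $A_{-1}=B_{d+1}=0$. We first show, for arbitrary $d$ and arbitrary real roots, that
\begin{equation}\label{eq:head}
(-1)^jA_j\ge0\quad\text{whenever }\theta_1,\dots,\theta_j\le\theta .
\end{equation}
This is clear for $j=0$, and it follows from \eqref{eq:polya} for $j=d$. For $0<j<d$ we use induction on $d$.

Let $\Lambda'$ and $\Lambda''$ be the functionals \eqref{eq:polya} for the roots $\theta_1,\dots,\theta_{d-1}$, with nodes $z_0,\dots,z_{d-1}$ and $z_1,\dots,z_d$ respectively. Consider the functionals on all $d+1$ nodes that annihilate the kernel of $\prod_{i<d}(\theta_i-\partial)$. They form a two-dimensional space (see Appendix \ref{app}), which is spanned by $\Lambda'$ and $\Lambda''$. Thus $\Lambda=\alpha\Lambda'-\gamma\Lambda''$, and the coefficients at $z_0$ and $z_d$ show that $\alpha,\gamma>0$. If $A'$ and $A''$ are the partial sums for $\Lambda'$ and $\Lambda''$, each indexed from $0$, then
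\[
(-1)^jA_j=\alpha(-1)^jA_j'+\gamma(-1)^{j-1}A''_{j-1}\ge0 .
\]
This proves \eqref{eq:head}.

Now let $d=2k$, and let $r$ be the number of roots $\theta_i\le\theta$. By \eqref{eq:head}, $(-1)^iA_i\ge0$ for $i\le r$. Applying \eqref{eq:head} after the reflection $x\mapsto-x$, we get $(-1)^iB_i\ge0$ for $i\ge r$. Also $A_d\ge0$, by \eqref{eq:polya} and $R(\theta)^2\ge0$. The sum in \eqref{eq:runs} equals each of
\[
A_l-A_{j-1},\qquad B_j-B_{l+1},\qquad A_d-A_{j-1}-B_{l+1}.
\]
The first expression is non-negative if $l\le r$, the second if $r\le j$, and the third if $j<r<l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $I$ contains $k$ non-overlapping valleys. Take $z_i$ and $W_i$ from Lemma \ref{lem:nodes}, and let $\Lambda$ correspond to these nodes and to the roots of $R^2$. Multiply the $i$th inequality in \eqref{eq:alt} by $(-1)^ic_ih(z_i)$ and add. All the integrals are finite, so
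\begin{equation}\label{eq:sum}
\Lambda(hf)>\int K(y)\,\diff y,\qquad K(y)=\sum_{i=0}^{2k}(-1)^ic_i\,h(z_i)n(z_i,y)\,W_i(y).
\end{equation}

Fix a point $y$ that is not a node. For $t>0$, put $D_t=\{i:W_i(y)>t\}$. Then
\[
K(y)=\int_0^\infty\sum_{i\in D_t}(-1)^ic_i\,h(z_i)n(z_i,y)\,\diff t .
\]
If an odd $i$ belongs to $D_t$, then \eqref{eq:nest} shows that $i\pm1\in D_t$ and $y\notin[z_{i-1},z_{i+1}]$. Therefore every maximal block $\{j,\dots,l\}$ of consecutive indices in $D_t$ has even ends, and $y\notin[z_j,z_l]$. On $[z_j,z_l]$, the function $h(\cdot)n(\cdot,y)$ is a positive mixture of exponentials. By Lemma \ref{lem:runs}, each block contributes a non-negative amount. Hence $K(y)\ge0$.

It follows from \eqref{eq:sum} that $\Lambda(hf)>0$. But \eqref{eq:rule} and \eqref{eq:polya} give $\Lambda(hf)\le0$. This contradiction proves $\V(I)\le k-1$, and Lemma \ref{lem:shape} bounds the number of branches.
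\end{proof}

\subsection{Rewards with Gaussian peaks}\label{sec:gauss}

\begin{corollary}\label{cor:gauss}
Let $X$ be a L\'evy process with completely monotone jumps, and let
\[
g(x)=\sum_{i=1}^kp_i\exp\Big(-\frac{(x-m_i)^2}{2s^2}\Big),\qquad p_i>0,\ m_i\in\R,\ s>0 .
\]
Then $\V(\R)\le k-1$ for every $q\ge0$, so there are at most $2k$ branches. The same holds in Merton's model if the standard deviation of the jumps is at least $s$. If $q>0$ and $X$ is not constant, the value $k-1$ is attained for suitable $p_i$ and $m_i$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:ec}, $h(x)=e^{x^2/2s^2}$ is a weight. Let $R(\theta)=\prod_i(\theta-m_i/s^2)$. We have
\[
h(x)g(x+z)=\sum_ip_i\,e^{-(m_i-z)^2/2s^2}e^{x(m_i-z)/s^2}.
\]
Applying $R(\partial_x)^2$ to this function gives
\[
\Phi_x(z)=\sum_ip_i\,R\Big(\frac{m_i-z}{s^2}\Big)^2e^{-(m_i-z)^2/2s^2}e^{x(m_i-z)/s^2},
\]
which is non-negative and vanishes at $z=0$. By translation invariance, $h(x)f(x)$ is obtained by applying $q-\LL$ to $z\mapsto h(x)g(x+z)$ at $z=0$. All mixed derivatives are bounded in $z$, locally uniformly in $x$, so the two operations commute. Since $\Phi_x$ has a global minimum equal to zero at the origin,
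\[
R(\partial)^2(hf)(x)=(q-\LL)\Phi_x(0)\le0 .
\]
Hence Theorem \ref{thm:main} applies.

For the last claim, let $\phi=1/h$ and $f_0=(q-\LL)\phi\in\mathcal C_0(\R)$. Then $f_0(0)\ge q>0$. If $f_0$ were non-negative, the ratio
\[
\E_x[\phi(X_1)]/\phi(x)=\E_0\big[e^{-(2xX_1+X_1^2)/2s^2}\big]
\]
would be at most $e^q$, whereas it is unbounded in $x$. So $f_0(x^*)<0$ for some $x^*$. Take $p_i=1$ and $m_i=iM$ with $M$ large. Then $f(m_i)>0>f(m_i+x^*)$ for every $i$. By Lemma \ref{lem:point}, each $[m_i,m_{i+1}]$ is a valley.
\end{proof}

\section{General Analytic Rewards}\label{sec:general}
We now replace the inequality \eqref{eq:rule} by analyticity. The first result keeps the class of jumps used in Section \ref{sec:main}.

\begin{theorem}\label{thm:ec}
Let $I=\R$. Assume that the jumps are exponentially convex on $\R$ with weight $h$, and that $hf$ is real analytic on $\R$. Then $\V(J)<\infty$ for every bounded interval $J$, and there is no plateau. Hence every bounded interval carries finitely many branches, all continuous on $(0,\infty)$.
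\end{theorem}

\begin{remark}\label{rem:strip}
If $X$ is a L\'evy process and $g$ extends to a bounded holomorphic function on a horizontal strip around $\R$, then $f$ is real analytic, by \eqref{eq:L} and Cauchy's estimates. In particular, the branches in Corollary \ref{cor:gauss} are continuous.
\end{remark}

\begin{proof}
Put $u=hf$. If $u$ is exponentially convex on some interval, then $f\ge0$ on $\R$ by (E2). In that case $\beta\equiv\infty$ and there is nothing to prove. We therefore assume that $u$ is exponentially convex on no interval.

Fix $x_0\in\R$. By (E3), $P(\partial)^2u(x_0)<0$ for some real polynomial $P$. Apply the identity
\[
\big((\theta-\alpha)^2+\gamma^2\big)^2=(\theta-\alpha)^4+2\gamma^2(\theta-\alpha)^2+\gamma^4
\]
to each irreducible quadratic factor of $P$. It shows that $P^2$ is a positive combination of squares of real-rooted polynomials, some of which may be constant. One of these polynomials, say $R$, satisfies $R(\partial)^2u<0$ at $x_0$, and hence on an interval $U$ around $x_0$. If $R$ is constant, then $f<0$ and $\beta=0$ on $U$. Otherwise Theorem \ref{thm:main} applies. In both cases $\V(U)<\infty$.

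Cover $\overline J$ by finitely many such intervals, with Lebesgue number $\varepsilon$. In any non-overlapping family of valleys in $J$, all but at most $|J|/\varepsilon$ members lie inside one of these intervals. Thus $\V(J)<\infty$.

Finally, suppose that $\beta=S\in(0,\infty)$ on an open interval $U$. As in the usual continuity proofs for the put (e.g.\ \cite{LM}), we show that this forces an identity on $U$. Since $w_S=0$ on $U$, the function $hNw_S$ is exponentially convex on $U$ by (E1), and in particular continuous. Lemma \ref{lem:point}(i) gives $f\ge Nw_S$ on $U$, and Lemma \ref{lem:point}(iii) excludes strict inequality at any point. Hence $u=hNw_S$ is exponentially convex on $U$, a contradiction.
\end{proof}

The second result requires no exponential convexity, and it is local. Its assumption forces a finite jump intensity, and we make no claim about plateaus.

\begin{theorem}\label{thm:la}
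Assume that $f$ is real analytic on $I$. Assume that $n(\cdot,y)$ is smooth on $I\setminus\{y\}$ for every $y$, and that for each compact $J\subset I$ there is a constant $C$ with
\begin{equation}\label{eq:la}
|\partial_x^jn(x,y)|\le C^jj!\,n(x,y)\qquad(j\ge1,\ x\in J,\ y\neq x).
\end{equation}
Then $\V(J)<\infty$ for every compact interval $J\subset I$. Hence $J$ carries finitely many branches.
\end{theorem}

\begin{proof}
Suppose that $\V(J)=\infty$. Apply the covering argument of the previous proof to the compact set $J\times[0,\infty]$. It yields a point $(x_0,T_0)$ such that there are arbitrarily many non-overlapping valleys in any neighborhood of $x_0$ with levels in any neighborhood of $T_0$. Since $\beta$ is upper semi-continuous, $x_0\in\Gamma_{T_0}$.

\emph{Step 1: continuation of the density across the diagonal.}
Let $C$ be the constant in \eqref{eq:la} for a compact neighborhood of $x_0$. Choose $\delta\le1/(12C)$ so that $[x_0-2\delta,x_0+2\delta]$ lies in that neighborhood, and put $U=(x_0-\delta,x_0+\delta)$. For $y>x_0-\delta$, let $n_+(\cdot,y)$ be the Taylor series of $n(\cdot,y)$ at $x_0-2\delta$. For $y<x_0+\delta$, let $n_-(\cdot,y)$ be its Taylor series at $x_0+2\delta$.

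By \eqref{eq:la}, $n(\cdot,y)$ is analytic on each side of $y$. So for $x\in U$ we have $n(x,y)=n_+(x,y)$ if $x<y$, and $n(x,y)=n_-(x,y)$ if $x>y$. For complex $x$ with $|x-x_0|\le2\delta$, \eqref{eq:la} also gives
\[
|n_\pm(x,y)-n(x_0\mp2\delta,y)|\le\sum_{j\ge1}(4C\delta)^jn(x_0\mp2\delta,y)\le\tfrac12\,n(x_0\mp2\delta,y).
\]
The right-hand side is integrable over the stated range of $y$. For $z\in U$ and bounded Borel $W\ge0$, define
\[
N_zW(x)=\int_z^\infty n_+(x,y)W(y)\,\diff y+\int_{-\infty}^zn_-(x,y)W(y)\,\diff y,\qquad x\in U .
\]
This function is non-negative and analytic on $U$, and $N_zW(z)=NW(z)$. Cauchy's estimates give
\begin{equation}\label{eq:harnack}
|\partial^jN_zW|\le3\,j!\,\delta^{-j}N_zW\quad\text{on }U .
\end{equation}
Note also that $N_zW=N_{z'}W$ if $W$ vanishes between $z$ and $z'$.

\emph{Step 2: the function $F=f-N_{x_0}w_{T_0}$ vanishes on $U$.}
Fix $m\ge0$. By \eqref{eq:harnack}, we can choose $M$ so large that the operator $Q=M-\partial$ satisfies $Q^jN_zW\ge0$ on $U$ for all $j\le m$ and all $z$ and $W$ as above.

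Take $k$ non-overlapping valleys in $U$, where $2k\ge m+1$. Let $z_i$ and $W_i$ be as in Lemma \ref{lem:nodes}, and put $G_i=f-N_{z_i}W_i$. For odd $i$, \eqref{eq:nest} gives $G_i-G_{i\pm1}=N_{z_{i\pm1}}(W_{i\pm1}-W_i)$. Hence
\begin{equation}\label{eq:order}
Q^jG_i\ge Q^jG_{i\pm1}\quad\text{on }U\qquad(i\text{ odd},\ j\le m).
\end{equation}
We claim that for each $j\le m$ there are points $\xi_0<\dots<\xi_{2k-j}$ in $[z_0,z_{2k}]$ with
\[
Q^jG_i(\xi_i)\ge0\ \text{ for even }i,\qquad Q^jG_i(\xi_i)<0\ \text{ for odd }i .
\]
For $j=0$ this is \eqref{eq:alt}. Assume it for some $j<m$, and let $i<2k-j$. By \eqref{eq:order}, $Q^jG_i(\xi_{i+1})$ is negative if $i$ is even and non-negative if $i$ is odd. Since
\[
\partial(e^{-Mx}Q^jG_i)=-e^{-Mx}Q^{j+1}G_i,
\]
the mean value theorem gives a point of $(\xi_i,\xi_{i+1})$ where $(-1)^iQ^{j+1}G_i>0$. This proves the claim. For $j=m$ we obtain
\[
Q^mG_0(\xi_0)\ge0>Q^mG_1(\xi_1).
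\]

Now let the $k$ valleys approach $x_0$ and let their levels approach $T_0$. By (V1), $W_0$ and $W_1$ tend to $w_{T_0}$ boundedly and almost everywhere. By dominated convergence and Cauchy's estimates, $G_0$ and $G_1$ tend to $F$ uniformly on $U$, together with their derivatives. Hence $Q^mF(x_0)=0$. Induction on $m$ shows that all derivatives of $F$ vanish at $x_0$. Since $F$ is analytic, $F=0$ on $U$.

\emph{Step 3: contradiction.}
Choose a valley $[a,b]\subset U$ whose interior does not contain $x_0$. By symmetry we may assume $x_0\le a$. Let $S$ be its level, and put $S'=S\wedge T_0$. Both $x_0$ and $b$ lie in $\Gamma_{S'}$. On $(x_0,b)$, Step 2 gives
\[
N\big(w_{S'}\ind_{[x_0,b]^c}\big)=N_{x_0}\big(w_{S'}\ind_{[x_0,b]^c}\big)\le N_{x_0}w_{T_0}=f .
\]
By Lemma \ref{lem:point}(ii), $[x_0,b]\subset\Gamma_{S'}$. Since $[a,b]\not\subset\Gamma_S$, we must have $S'=T_0<S$. Thus $w_{T_0}=0$ on $[x_0,b]$, and so $f=N_aw_{T_0}$ on $U$.

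Lemma \ref{lem:point}(i) gives $f(a)\ge N_aw_S(a)$. Hence the non-negative function $N_a(w_S-w_{T_0})$ vanishes at $a$. By \eqref{eq:harnack}, it vanishes on all of $U$. Therefore
\[
f=N_aw_S\ge N\big(w_S\ind_{[a,b]^c}\big)\quad\text{on }(a,b),
\]
which contradicts Lemma \ref{lem:point}(ii).
\end{proof}

\section{Examples}\label{sec:ex}
We first determine the shape of the stopping region in the example of \cite{EK2}. We then treat a process whose jumps are not completely monotone, and finally test the assumptions of the theorems.

\subsection{The Kou process with two peaks}
In \cite[Sections 5.1 and 5.2]{EK2}, the process has drift $1$, volatility $0.8$ and jump density $n(x,y)=0.2\,e^{-2|y-x|}$. The reward is
\[
g(x)=e^{-(x-3)^2/0.72}+2e^{-(x+3)^2/0.72},
\]
and we take $q=0$. We show that for every $T\in(0,\infty]$,
\begin{equation}\label{eq:two}
\Gamma_T=[a_1(T),b_1(T)]\cup[a_2(T),b_2(T)],\qquad a_1\le b_1<0<a_2\le b_2,
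\end{equation}
where the four endpoints are finite, monotone in $T$ and continuous on $(0,\infty)$.

With $\varepsilon=e^{-12.5}$, we have $g(0)=3\varepsilon$, $g'(0)=-25\varepsilon/3$ and $g''(0)=200\varepsilon$. Since
\[
\LL g\ge0.32g''+g'-0.2g,
\]
we get $f(0)<-55\varepsilon$. The same inequality shows that $f(x)<0$ for large $|x|$. So $\beta$ vanishes at $0$ and outside a compact set.

A maximizer $x_-$ of $g$ lies in $\Gamma_\infty$. It is negative, because $g(-x)>g(x)$ for $x>0$ and $g(-3)>g(0)$. Next,
\[
\log\E_0[e^{-X_1}]=-1+0.32+0.2/3<0,
\]
so $e^{-X_t}$ is a supermartingale. Hence a maximizer $x_+$ of $e^xg(x)$ also lies in $\Gamma_\infty$. It is positive, because $e^3g(3)>3\ge e^xg(x)$ for $x\le0$.

If $[a,b]\subset(0,\infty)$ were a valley, then $[x_-,a]$ would be a second one, contrary to Corollary \ref{cor:gauss}. The same argument applies on $(-\infty,0)$. Thus $\beta$ is quasi-concave on each half-line, which proves \eqref{eq:two}. The endpoints are continuous by Remark \ref{rem:strip}.

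This can be used in the algorithm of \cite{EK2}, which produces points $x_n$ and remaining times $T_n\le\beta(x_n)$. If $x_n$ and $x_m$ have the same sign, then the whole segment between them lies in $\Gamma_{T_n\wedge T_m}$. It may be added to the approximation without leaving the true stopping region.

\subsection{State-dependent coefficients and Student jumps}
Let $\diff X_t=\mu(X_t)\,\diff t+\sigma(X_t)\,\diff B_t+\diff Z_t$. Here $\mu$ and $\sigma$ are bounded, Lipschitz and real analytic, with $\inf\sigma>0$. The process $Z$ is compound Poisson and independent of $B$, with L\'evy density $\nu(z)=c(1+z^2)^{-p}$, where $c>0$ and $p>1/2$.

This density is concave near $0$, so it is not completely monotone. However, $|\nu(z+\zeta)|\le C\nu(z)$ for real $z$ and complex $|\zeta|\le1/2$, and Cauchy's estimates give \eqref{eq:la}.

Let $g$ be a finite positive combination of Gaussian peaks of arbitrary widths. Then $f$ is real analytic. As in the previous example, it is negative outside a compact set, where therefore $\beta=0$. Theorem \ref{thm:la} shows that there are finitely many branches on the whole line.

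\subsection{Limits of the results}

\begin{proposition}\label{prop:sharp}
Let $X$ be a L\'evy process with a L\'evy density $\nu$ that is not almost everywhere zero, and let $q>0$. There is a bounded open interval $I$ with the following property. For every relatively closed $A\subset I$, there is a smooth non-negative $g\in\mathcal C_0(\R)$ such that
\[
f>0\ \text{ on }I\qquad\text{and}\qquad\Gamma_\infty\cap I=A .
\]
If the jumps are not completely monotone, we can also arrange that $f^{(2k)}<0$ on $I$, for an integer $k\geq1$ that does not depend on $A$.
\end{proposition}

Every gap between two points of $A$ is a valley. So smoothness cannot replace analyticity in Section \ref{sec:general}, even on an interval where $f>0$. Moreover, among L\'evy processes with a jump density and for $q>0$, the implication ``$f^{(2k)}\le0$ on $I$ implies $\V(I)\le k-1$'' holds for all $k$, $I$ and $g$ exactly when the jumps are completely monotone.

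\begin{proof}
Choose $\varphi\in\mathcal C_c^\infty(\R\setminus\{0\})$ with $\varphi\ge0$ and $\int\varphi\nu>0$. If the jumps are not completely monotone, we can also require that $\int\varphi^{(2k)}\nu<0$ for some $k\ge1$.

To see this, suppose that $\int\varphi^{(2k)}\nu\ge0$ for all $k$ and all non-negative test functions $\varphi$ on $(0,\infty)$. Then $u(t)=\int\varphi(z-t)\nu(z)\,\diff z$ has non-negative even derivatives on $[0,\infty)$. All its derivatives vanish at infinity, so the odd ones are non-positive. Hence $(-1)^j\nu^{(j)}\ge0$ as a distribution on $(0,\infty)$ for every $j$, and $\nu$ has a completely monotone version there. The negative half-line is symmetric. Adding a small bump to $\varphi$, if necessary, ensures that $\int\varphi\nu>0$.

Let $I$ be a small interval around $0$, at positive distance from the support of $\varphi$. On $\overline I$ we then have $N\varphi>0$, and in the second case also $(N\varphi)^{(2k)}<0$. Take a smooth $\omega\ge0$ with $\{\omega>0\}=I\setminus A$, and put $w=\varphi+\varepsilon\omega$.

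Let $G$ be the $q$-resolvent of $X$, and let $K=\overline I\cup\operatorname{supp}\varphi$. The process leaves $K$, so $G\ind_{K^c}>0$ everywhere. By monotone approximation and compactness, there is a non-negative $\chi\in\mathcal C_c^\infty(K^c)$ with $G\chi>0$ on $K$. After multiplying $\chi$ by a large constant, $g=G\chi-w$ is smooth, non-negative and in $\mathcal C_0(\R)$.

The function $G\chi$ is a $q$-excessive majorant of $g$. It is also the payoff of stopping on entry into $\operatorname{supp}\chi$, where $w=0$. Hence $v_\infty=G\chi$ and $\Gamma_\infty\cap I=\{w=0\}\cap I=A$. On $I$ we have $f=N\varphi-\varepsilon(q-\LL)\omega$, so the required inequalities hold for small $\varepsilon>0$.
\end{proof}

\appendix
\section{Generalized divided differences}\label{app}
We prove \eqref{eq:polya}. Put $P=\prod_{j\le d}(\theta_j-\partial)$ and $E=\ker P$. Rolle's theorem, applied to $e^{-\theta x}u$, places a zero of $(\theta-\partial)u$ between any two zeros of $u$. Hence $Pu$ has a zero in $[z_0,z_d]$ whenever $u$ vanishes at all the nodes. By induction on $d$, it also follows that a non-zero element of $E$ has at most $d-1$ zeros. So the restriction of $E$ to any set of at least $d$ points has dimension $d$.

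Up to a scalar, there is therefore exactly one non-zero functional $\Lambda$ on $z_0,\dots,z_d$ that annihilates $E$. For each $i<d$, some non-zero $u\in E$ vanishes at all nodes other than $z_i$ and $z_{i+1}$. It has no further zeros, so $u(z_i)u(z_{i+1})>0$. Thus the coefficients of $\Lambda$ are non-zero and alternate in sign.

If $\Lambda u=0$, then $u$ agrees at the nodes with an element of $E$, so $Pu$ has a zero. In particular, $\Lambda u_1\ne0$ for a solution $u_1$ of $Pu_1=1$. We normalize $\Lambda$ by $\Lambda u_1=1$. The same observation, applied to $u-(\Lambda u)u_1$, gives $\Lambda u=Pu(\xi)$ for some $\xi\in[z_0,z_d]$. Finally, taking $u=e^{\theta x}$ with $\theta\to-\infty$ shows that the coefficient at $z_0$ is positive. \qed

\end{document}
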